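# Fault Tolerance under Stationary Gaussian Dephasing with Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold theorems for Gaussian noise assume that correlations decay, and standard codes can lose their threshold when this assumption fails. We show that for classical, stationary Gaussian dephasing, no decay is needed in space or in time, provided that the correlation matrix is approximately known and gates can act on any two qubits. Suppose that the single-qubit dephasing per clock cycle, $\gamma$, and the strength of any additional local faults are below universal constants. Then a circuit of width $W$ and depth $D$ can be run with error $\epsilon$ on $N=W\,\mathrm{polylog}(WD/\epsilon)+(WD/\epsilon)^{O(\gamma)}$ qubits. For Markovian dephasing and fixed, phase-covariant local faults, the correlations can be learned well enough from $O(\gamma^{-2}\log^2N)$ Ramsey experiments, despite state-preparation-and-measurement (SPAM) errors.

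We also prove limits on all adaptive schemes that use one- and two-qubit pulses of bounded strength and bounded variation, with measurement and reset in the computational basis, in the presence of weak depolarizing noise. On any connectivity graph of bounded degree, there is arbitrarily weak Markovian dephasing under which the lifetime of an encoded qubit is bounded independently of $N$. With all-to-all gates, the worst-case lifetime over stationary Gaussian dephasing is $N^{\Theta(1/\gamma)}$, for small $\gamma$ and large $N$. In this model the threshold therefore survives arbitrary correlations, while polylogarithmic overhead does not.

## I. Introduction

A main reason to characterize correlated noise is to correct it. Seif, Hafezi and Liu [1] showed how to learn sparse, long-range correlations in the dephasing model

$$
\frac{d\rho}{dt}=\sum_{j,k=1}^N c_{jk}\Bigl(Z_k\rho Z_j-\tfrac12\{Z_jZ_k,\rho\}\Bigr).\tag{I.1}
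$$

In this paper we ask what such knowledge is worth. Once the real correlation matrix $C=(c_{jk})$ has been measured, for which $C$ is scalable quantum computation possible?

The known sufficient conditions restrict the correlations. The threshold theorem [2] extends to non-Markovian noise of bounded strength [3, 4] and to summable long-range interactions [5]. For Gaussian noise, including quantum baths, Ng and Preskill [6] require the absolute two-point function to have a small sum over all qubits and times. For (I.1), this means that $\max_j\sum_k|c_{jk}|$ must be small.

There is a real obstruction behind this condition. A noise mode shared by all the qubits has large fluctuations at a rate that does not depend on $N$, and each of these overwhelms an ordinary code. Klesse and Frank [7] found that the residual error of random CSS codes then tends to a positive constant, so that the correlated part of the noise must shrink logarithmically with the size of the computation. Clader et al. [8] likewise conclude that the codes they study have no threshold under correlated Gaussian rotations. Rare global events can also remove the threshold of the toric code [9]. These results concern particular codes, and they leave open what a scheme adapted to $C$ could do.

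Our main result (Theorem IV.1) is that, with all-to-all gates, it is enough for the *diagonal* of $C$ to be below a universal constant. The off-diagonal entries are arbitrary, and the noise may be any classical stationary Gaussian dephasing. The scheme needs only a coarse estimate of $C$. Section V shows how to obtain it in the Markovian case.

The key step is a structural fact, proved in Section III. For every $C$, a constant fraction of the qubits can be matched into pairs so that the mean-square phase difference within pairs is large only with probability $N^{-\Omega(1/\gamma)}$. No two qubits need to see nearly the same noise. What matters is that the phase differences are spread over $\Omega(\log N)$ independent modes. We encode one qubit in each pair, and move the data to randomly chosen pairs at every step.

Our second result (Theorem VI.1) is a converse, which holds for every code, decoder and feedback strategy in the device model of Section II. A rare fluctuation of suitably chosen noise detunes all the available gates at once, and weak depolarizing noise then destroys the encoded qubit. The table summarizes the consequences for a quantum memory.

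| Connectivity | Class of Gaussian dephasing | Worst-case lifetime, in cycles |
|---|---|---|
| All-to-all | Stationary | $N^{\Theta(1/\gamma)}$ |
| All-to-all | Markovian | At least $N^{\Omega(1/\gamma)}$, at most $\exp O(\gamma^{-1}\log^3N)$ |
| Bounded degree | Markovian | At most $\exp O(1/\gamma)$ |

*Here $\gamma$ is small, $N$ is large, and $C$ is known. The qubits also depolarize at a small fixed rate. The constants in the upper bounds depend on that rate and, in the last row, on the degree.*

In Section VII we extend the threshold to classical Markovian noise along all three axes, for devices that can prepare and measure singlets.

Several of our ingredients are well known. Pairing qubits against collective dephasing goes back to Duan and Guo [10], and concatenating decoherence-free subspaces with codes to Lidar, Bacon and Whaley [11]. Those schemes start from an exact or approximate symmetry of the noise, which we do not assume. Our clustering lemma is an energy-increment argument in the tradition of weak regularity [12], and is closely related to the decompositions of Eldan [13] and of Boedihardjo, Strohmer and Vershynin [14]. Random interleaving is a classical technique [15], and our treatment of leakage follows Aliferis and Terhal [16].

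### A. Notation

We write $|\mathbf u|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes a sufficiently large universal constant, and $K_p$ a constant that depends only on $p$. Their values may change from line to line. We do not optimize constants.

## II. Quantum Circuits with Correlated Dephasing

### A. The Noise

Time is measured in clock cycles. Without control, qubit $j$ undergoes the rotation $e^{-i\theta_j(t)Z_j}$. Here $\boldsymbol\theta(t)\in\mathbb R^N$ is a centered Gaussian process with continuous paths, stationary increments, and $\boldsymbol\theta(0)=0$. We call this *stationary Gaussian dephasing*. Its correlation matrix is

$$
C=2\int_0^1\mathbb E[\boldsymbol\theta(t)\boldsymbol\theta(t)^T]\,dt,\tag{II.1}
$$

and it has *strength* at most $\gamma$ if $c_{jj}\le\gamma$ for all $j$. The noise is *Markovian* if $\boldsymbol\theta(t)$ is a Brownian motion with covariance $tC$. Averaging over $\boldsymbol\theta$ then gives (I.1).

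The single matrix $C$ controls the noise throughout a cycle:

$$
\mathbb E[\boldsymbol\theta(t)\boldsymbol\theta(t)^T]\preceq3C\qquad(0\le t\le1).\tag{II.2}
$$

To see this, fix $\mathbf x$ and let $f(t)=\mathbb E(\mathbf x\cdot\boldsymbol\theta(t))^2$. Stationarity of the increments gives $f(t)\le2f(s)+2f(|t-s|)$. Integrating over $s\in[0,1]$ gives $f(t)\le6\int_0^1f=3\mathbf x^TC\mathbf x$.

### B. The Device

The qubits are the vertices of a connectivity graph. They are controlled by a noiseless classical computer, which can use random bits and all earlier outcomes. Each cycle consists of three steps.

1. The computer partitions the qubits into *gates*, each of which is a single qubit or an edge. Each gate gets a Hamiltonian $H(t)$ whose norm, and whose total variation over the cycle, are at most $\pi$. Constant Hamiltonians already generate every one- and two-qubit unitary.
2. The qubits evolve under the control and the noise together.
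3. Any qubits may be measured in the computational basis, and any may be reset to $|0\rangle$ or $|1\rangle$.

In the cycle starting at time $m$, let $\vartheta_j(t)=\theta_j(m+t)-\theta_j(m)$. Let $G(t)=\prod_je^{-i\vartheta_j(t)Z_j}$, where $j$ runs over the qubits of a gate. In step 2, that gate applies

$$
U=G(1)\,\mathcal T\exp\Bigl(-i\int_0^1G(t)^\dagger H(t)G(t)\,dt\Bigr).\tag{II.3}
$$

We also allow *local faults* of strength $p$. This means that, given $\boldsymbol\theta$ and the control instructions, each gate (with its measurements and resets) is replaced by a channel on the same qubits within diamond distance $p$.

A *memory* encodes one qubit into the device and the classical computer, runs for $T$ cycles, and decodes. The encoder and decoder are arbitrary and noiseless. The *lifetime* is the largest $T$ for which some memory has entanglement fidelity at least $0.9$.

## III. Pairing the Qubits

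We think of $C$ as a Gram matrix, so that each qubit is a vector describing its couplings to independent noise modes. We first cluster these vectors, and then pair qubits within clusters.

### A. Clustering

For a set $S$ of indices, let $\bar{\mathbf u}_S$ and $\Sigma_S$ be the mean and covariance matrix of a uniformly random $\mathbf u_j$ with $j\in S$. The *entropy* of a partition of $\{1,\dots,N\}$ is $\sum_S\frac{|S|}N\ln\frac N{|S|}$.

**Lemma III.1.** *Suppose $\frac1N\sum_j|\mathbf u_j|^2\le\gamma$, and let $d>0$. One can find, in polynomial time, a partition of entropy at most $d$ such that $\|\Sigma_S\|\le3\gamma/d$ for every cell $S$.*

*Proof.* Start with one cell. For a cell $S$, let $\mathbf x$ be a top unit eigenvector of $\Sigma_S$, and put $y_j=(\mathbf u_j-\bar{\mathbf u}_S)\cdot\mathbf x$. Suppose that, for some sign and some $t>0$, the set $S'=\{j\in S:\pm y_j\ge t\}$ has relative size

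$$
q=|S'|/|S|>\exp(1-dt^2/\gamma).\tag{III.1}
$$

Then split $S$ into $S'$ and $S\setminus S'$. Both parts are nonempty, since the $y_j$ have mean zero. So the procedure stops after fewer than $N$ splits, and only the thresholds $t=|y_j|$ need to be tested.

Define the energy $\sum_S\frac{|S|}N|\bar{\mathbf u}_S|^2$, which lies in $[0,\gamma]$. A split raises it by at least

$$
\tfrac{|S|}N\,q\,|\bar{\mathbf u}_{S'}-\bar{\mathbf u}_S|^2\ge\tfrac{|S|}N\,qt^2.
$$

It raises the entropy by $|S|/N$ times the binary entropy of $q$. By (III.1), that binary entropy is at most $q\ln(e/q)<qdt^2/\gamma$. Summing over splits, the final entropy is at most $d$.

At termination, the fraction of any cell with $y_j^2\ge s$ is at most $2e^{1-ds/\gamma}$. Therefore

$$
\|\Sigma_S\|\le\int_0^\infty\min(1,2e^{1-ds/\gamma})\,ds=(2+\ln2)\gamma/d.\qquad\square
$$

### B. Choosing Pairs from a Noisy Estimate

We assume that we are given a real symmetric matrix $\widetilde C$ with

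$$
\|\widetilde C-C\|\le\frac{\gamma N}{\ln N}.\tag{III.2}
$$

This is a weak requirement. It holds, for instance, if every entry is known to within $\gamma/\ln N$.

Given $n$ disjoint pairs of qubits, let $M$ be the $n\times N$ matrix with a row $\mathbf e_j^T-\mathbf e_k^T$ for each pair $(j,k)$. Note that $\|M\|^2=2$.

**Lemma III.2.** *Let the noise have strength at most $\gamma$. From an estimate satisfying (III.2), one can compute $n\ge N/6$ disjoint pairs with*

$$
\|MCM^T\|\le\frac{96\gamma n}{\ln N},\qquad\operatorname{Tr}MCM^T\le4\gamma n.\tag{III.3}
$$

*Proof.* Put $d=\frac12\ln N$, and let $\widehat C$ be the positive part of $\widetilde C-\frac{\gamma N}{\ln N}I$. By Weyl's inequality, each eigenvalue of $\widehat C$ is at most the corresponding eigenvalue of $C$. Hence $\operatorname{Tr}\widehat C\le\gamma N$. Passing from $\widetilde C$ to $\widehat C$ moves each eigenvalue by at most $\gamma N/\ln N$, so $\|\widehat C-C\|\le\gamma N/d$.

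Write $\widehat C$ as the Gram matrix of vectors $\mathbf u_j$, apply Lemma III.1, and form as many pairs as possible inside each cell. A singleton cell contributes $(\ln N)/N$ to the entropy, so there are at most $N/2$ singletons. Every other cell $S$ gives at least $|S|/3$ pairs. Thus $n\ge N/6$.

For any unit vector $\mathbf x$,

$$
\sum_{\text{pairs}}\bigl((\mathbf u_j-\mathbf u_k)\cdot\mathbf x\bigr)^2\le2\sum_S|S|\,\mathbf x^T\Sigma_S\mathbf x\le6\gamma N/d.
$$

So $\|M\widehat CM^T\|\le6\gamma N/d$, and $\|MCM^T\|\le8\gamma N/d\le96\gamma n/\ln N$. Finally, each diagonal entry of $MCM^T$ is at most $4\gamma$. $\square$

### C. Large Deviations of the Residual Noise

For a pair $a=(j,k)$ and a cycle $m$, let $\phi_a=\vartheta_j-\vartheta_k$, and define

$$
x_{a,m}=\tfrac12\phi_a(1)^2+\tfrac12\int_0^1\phi_a(t)^2\,dt.
$$

We claim that, for the pairs of Lemma III.2 and any $\delta\ge48\gamma$,

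$$
\Pr\Bigl[\frac1n\sum_ax_{a,m}>\delta\Bigr]\le N^{-\delta/(2304\gamma)}.\tag{III.4}
$$

To prove this, note that by (II.2) and (III.3), the covariance $\Sigma$ of the Gaussian vector $(\phi_a(t)/\sqrt n)_a$ satisfies $\|\Sigma\|\le288\gamma/\ln N$ and $\operatorname{Tr}\Sigma\le12\gamma$. Set $\lambda=\ln N/(1152\gamma)$, so that $2\lambda\|\Sigma\|\le\frac12$. Then

$$
\mathbb E\exp\Bigl(\frac\lambda n\sum_a\phi_a(t)^2\Bigr)=\det(I-2\lambda\Sigma)^{-1/2}\le e^{2\lambda\operatorname{Tr}\Sigma}\le e^{24\lambda\gamma}.
$$

Since $x_{a,m}$ is an average over $t$, Jensen's inequality gives the same bound for $\frac1n\sum_ax_{a,m}$. Markov's inequality now bounds the probability in (III.4) by $e^{-\lambda\delta/2}$, as claimed. This argument does not depend on the correlations between different times.

## IV. Fault-Tolerance Guarantee

We consider ideal circuits of width $W$ and depth $D$. They are built from Hadamard, $\pi/8$, phase, Pauli and controlled-$Z$ (CZ) gates, with preparation and measurement in the computational basis. Error is measured in trace distance, and any quantum input or output is encoded or decoded without noise. We fix $0<\epsilon\le1/4$, and write $\Lambda=\log_2(WD/\epsilon)$.

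**Theorem IV.1.** *There are universal constants $\gamma_0,p_0,K>0$ with the following property. Consider a device with all-to-all connectivity, stationary Gaussian dephasing of strength at most $\gamma\le\gamma_0$, and local faults of strength $p\le p_0$. Suppose that a fixed estimate satisfying (III.2) is given, and that*

$$
N\ge W\Lambda^K+(WD/\epsilon)^{K\gamma}.\tag{IV.1}
$$

*Then the device can simulate any circuit of width $W$ and depth $D$, with error at most $\epsilon$, in $D\Lambda^K$ cycles. The classical processing takes polynomial time.*

The first term of (IV.1) is the usual cost of concatenated codes. The second is the price of arbitrary correlations. For circuits of a fixed polynomial size and constant $\epsilon$, it is smaller than the first once $\gamma$ is a small enough constant. We prove the theorem in the rest of this section.

### A. Local Noise

We reduce to the following standard result. Describe the computer and its environment by a pure state. Suppose each location $\ell$ of a circuit acts as $U_\ell\otimes B_\ell+F_\ell$. Here $U_\ell$ is the ideal operation, $B_\ell$ is an isometry on the environment, and $F_\ell$ acts on the environment and the qubits of $\ell$. The noise is *local with strength $\varepsilon$* if, for every set $\mathcal I$ of locations, keeping only the term $F_\ell$ at each $\ell\in\mathcal I$ gives a final vector of norm at most $\varepsilon^{|\mathcal I|}$.

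**Fact IV.2** ([4]; see [6, Sec. II B and Appendix A]). *There is a universal $\varepsilon_0>0$ for which the following holds. Every circuit can be efficiently compiled into one that reproduces it with error at most $\epsilon/2$ under any local noise of strength $\varepsilon_0$. The compiled circuit uses the same operations, with classical control. Its width and depth are larger by a factor of at most $\Lambda^K$.*

### B. Gates on Pairs

We store each wire of the compiled circuit in one of the pairs from Lemma III.2, using the encoding $E|0\rangle=|01\rangle$, $E|1\rangle=|10\rangle$.

A single-qubit gate is generated by a constant Hamiltonian supported on this code space. A CZ gate is generated by $\pi|11\rangle\langle11|$ on the first qubits of two pairs. We prepare a wire by resetting its pair to $|01\rangle$, and measure it by measuring the first qubit.

All of these Hamiltonians commute with $Z_j+Z_k$ for each pair $a=(j,k)$. Write

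$$
\vartheta_jZ_j+\vartheta_kZ_k=\tfrac12(\vartheta_j+\vartheta_k)(Z_j+Z_k)+\tfrac12\phi_a(Z_j-Z_k).
$$

The first term drops out of $G^\dagger HG$. The second generates a unitary within $|\phi_a|$ of the identity. Hence (II.3) gives

$$
\|U-G_ce^{-iH}\|\le\sum_a\Bigl(|\phi_a(1)|+2\pi\int_0^1|\phi_a|\,dt\Bigr)\le K\sum_a\sqrt{x_{a,m}}.\tag{IV.2}
$$

The sums run over the pairs involved, and $G_c$ is the collective part of $G(1)$. This part may be large, but it acts as the identity on the code space.

### C. Moving the Data

Divide the pairs into two banks, each of size at least $n/3$. By (IV.1), either bank can hold all the wires. For $r=0,1,\dots$, independently choose a uniformly random injection $\pi_r$ from the wires into bank $r\bmod2$.

Layer $r$ of the compiled circuit is executed in a *round* of six cycles. For wire $i$, call $\pi_{r-1}(i)$ the old pair and $\pi_r(i)$ the new pair. The cycles perform the following encoded operations.

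1. Prepare the new pair in $|0\rangle$.
2. Apply a Hadamard to the new pair.
3. Apply CZ between the old and new pairs.
4. Apply a Hadamard to both pairs.
5. Apply CZ between them again.
6. Apply the operations of layer $r$ to the new pairs.

Without noise, cycles 1–5 implement an isometry $R:\mathbb C^4\to\mathbb C^2\otimes\mathbb C^4$. Its two outputs are the qubit encoded in the new pair and the abandoned old pair. The new pair lies in the code space for *every* input, since all the gates conserve its value of $Z_j+Z_k$. On encoded inputs, a direct calculation gives

$$
RE|\psi\rangle=|\psi\rangle\otimes E|+\rangle.\tag{IV.3}
$$

Now fix $\boldsymbol\theta$ and all the $\pi_r$, and count unused pairs as part of the environment. Dilate the six cycles of location $\ell$ to an isometry $\mathcal V_\ell$. Let $\mathcal V_\ell^0$ be the same isometry without local faults, and with each $U$ replaced by $G_ce^{-iH}$. Channels within diamond distance $p$ have dilations within operator distance $\sqrt p$ [17]. Together with (IV.2), this lets us choose the dilations so that

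$$
\varepsilon_\ell:=\|\mathcal V_\ell-\mathcal V^0_\ell\|\le\min\Bigl\{2,\;K\Bigl(\sqrt p+\sum_{a,m}\sqrt{x_{a,m}}\Bigr)\Bigr\}.\tag{IV.4}
$$

The sum runs over the six cycles of $\ell$ and its at most four pairs. By construction, $\mathcal V_\ell^0=(EU_\ell\otimes B_\ell)R$. Here $E$ and $R$ act on each wire of $\ell$, and $B_\ell$ acts on the old pairs and the environment.

To account for leakage, insert $R^\dagger R=I$ on every wire between rounds, and assign the second output of $R$ to the environment. Location $\ell$ becomes

$$
R\mathcal V^0_\ell R^\dagger+F_\ell,\qquad F_\ell=R(\mathcal V_\ell-\mathcal V_\ell^0)R^\dagger.
$$

Both terms have their output in the range of $R$, so every fault path stays in that range. On that range the sum is an isometry, and by (IV.3) the first term is $U_\ell$ tensored with an isometry on the environment. So we have a qubit circuit of the form in Section IV A, with $\|F_\ell\|\le\varepsilon_\ell$.

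### D. Random Placement Makes the Noise Local

Let $\delta$ be a small universal constant, and set $\gamma_0=\delta/48$. Call $\boldsymbol\theta$ *quiet* if $\frac1n\sum_ax_{a,m}\le\delta$ in every cycle of the simulation. The number of cycles is polynomial in $WD/\epsilon$. So by (III.4), (IV.1) and a union bound, $\boldsymbol\theta$ is quiet with probability at least $1-\epsilon/2$. Fix a quiet $\boldsymbol\theta$.

A *slot* $(i,r)$ occupies the pair $a=\pi_r(i)$ during rounds $r$ and $r+1$. Call it *bad* if $\sum_mx_{a,m}>\sqrt\delta$, where the sum is over those twelve cycles. By Markov's inequality, at most a fraction $36\sqrt\delta$ of the bank would make the slot bad. The $\pi_r$ are independent, and each samples without replacement. So any $s$ distinct slots are all bad with probability at most $(36\sqrt\delta)^s$.

Call a location bad if it uses a bad slot. Each location uses at most four slots, and each slot is used by at most two locations. Therefore a given set $\mathcal J$ of locations is entirely bad with probability at most

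$$
4^{|\mathcal J|}(36\sqrt\delta)^{|\mathcal J|/2}=(24\delta^{1/4})^{|\mathcal J|}.
$$

By (IV.4), we have $\varepsilon_\ell^2\le4$ at bad locations, and $\varepsilon_\ell^2\le K(p+\sqrt\delta)$ at all others. Summing over the possible bad subsets of $\mathcal I$ gives

$$
\mathbb E_\pi\prod_{\ell\in\mathcal I}\varepsilon_\ell^2\le\bigl(K(p+\sqrt\delta)+96\delta^{1/4}\bigr)^{|\mathcal I|}.\tag{IV.5}
$$

Finally, store a purification of the random choices $(\pi_r)$ in the environment. Different choices give orthogonal branches. So the left side of (IV.5) bounds the squared norm of the vector with faults on $\mathcal I$. For small enough $\delta$ and $p_0$, the noise is thus local with strength $\varepsilon_0$. Fact IV.2 bounds the error by $\epsilon/2$ for every quiet $\boldsymbol\theta$, which proves Theorem IV.1. $\square$

## V. Learning the Correlations with SPAM Errors

Condition (III.2) requires an accuracy that improves with $N$, while the pulses and measurements have constant error. As in [1], we handle this by measuring decay rates. We compare the decay of the coherences $|00\rangle\langle11|$ and $|01\rangle\langle10|$, a familiar technique in two-qubit noise spectroscopy [18].

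In this section the dephasing is Markovian. We also assume that the local faults during calibration are *fixed and phase-covariant*. This means that each qubit has a fixed reset state and fixed readout error probabilities. After each evolution step, it also undergoes a fixed single-qubit channel that commutes with $Z$ rotations. These faults are unknown, and they can include relaxation and detuning.

**Theorem V.1.** *Under these assumptions, with $\gamma$ and $p$ below universal constants, $K\gamma^{-2}\ln^2(N)\ln(1/\epsilon)$ experiments yield an estimate satisfying (III.2) with probability at least $1-\epsilon$. Each experiment lasts at most four cycles and uses only single-qubit gates.*

*Proof.* For $\tau=0$ and for $\tau=1$, repeat the following $N_{\rm runs}$ times, on all qubits in parallel.

1. Reset to $|0\rangle$, and apply the Hamiltonian $\frac\pi4Y$ for one cycle.
2. Wait for $\tau$ cycles.
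3. Apply $\frac\pi4e^{-i\beta_jZ/2}Ye^{i\beta_jZ/2}$ for one cycle, where the $\beta_j$ are independent and uniform in $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$.
4. Measure $z_j=\pm1$, and record $v_j=z_je^{-i\beta_j}$.

Condition on $\boldsymbol\theta$, so that the qubits are independent. Let $\rho_j$ be the state after step 1, and let $O_j$ be the observable measured by steps 3–4 when $\beta_j=0$. By phase covariance, changing $\beta_j$ multiplies the entry $(O_j)_{10}$ by $e^{i\beta_j}$. A waiting cycle multiplies $(\rho_j)_{01}$ by $\lambda_je^{-2i\vartheta_j(1)}$, for some constant $\lambda_j$. Averaging over $\beta_j$ gives

$$
\mathbb E[v_j\mid\boldsymbol\theta]=(\rho_j)_{01}(O_j)_{10}\bigl(\lambda_je^{-2i\vartheta_j(1)}\bigr)^\tau.
$$

For $j\ne k$, let $\mu^+_{jk}(\tau)=\mathbb E[v_jv_k]$ and $\mu^-_{jk}(\tau)=\mathbb E[v_j\bar v_k]$. Different cycles have independent noise, so

$$
|\mu^\pm_{jk}(1)|=|\mu^\pm_{jk}(0)|\,|\lambda_j\lambda_k|\,e^{-2(c_{jj}+c_{kk}\pm2c_{jk})}.
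$$

Without noise, all four moduli equal $1/4$. By (II.3), the noise and the faults change them by $O(\sqrt\gamma+p)$, so they are at least $1/8$. With $f(z)=\ln\max(|z|,1/8)$, we therefore have exactly

$$
c_{jk}=\tfrac18\bigl[f(\mu^-_{jk}(1))-f(\mu^-_{jk}(0))-f(\mu^+_{jk}(1))+f(\mu^+_{jk}(0))\bigr].
$$

Define the off-diagonal part of $\widetilde C$ by substituting empirical means, and set its diagonal to zero.

Each of the four empirical matrices is an average of independent matrices of Frobenius norm at most $N$. Its expected Frobenius error is at most $N/\sqrt{N_{\rm runs}}$, and one run changes that error by at most $2N/N_{\rm runs}$. Since $f$ is 8-Lipschitz, McDiarmid's inequality gives, with probability at least $1-\epsilon$,

$$
\|\widetilde C-C\|\le\gamma+\frac{4N\bigl(1+\sqrt{2\ln(4/\epsilon)}\bigr)}{\sqrt{N_{\rm runs}}}.
$$

For the stated number of runs, each term is at most $\gamma N/(2\ln N)$. $\square$

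Markovian noise after calibration is independent of $\widetilde C$. So in this setting, Theorems IV.1 and V.1 give a threshold with no prior knowledge of $C$ beyond the bound $\gamma$.

## VI. Limits on the Lifetime

We now show that Theorem IV.1 fails for bounded connectivity, and that the second term of (IV.1) cannot be removed. In this section the local faults are depolarizing. After each evolution step, and before any measurement, each qubit is independently replaced by $I/2$ with probability $p$. These faults have strength at most $4p$.

**Theorem VI.1.** *Let $0<\gamma\le1$ and $0<p\le1/2$. Consider a device as in Section II B, with these faults, whose connectivity graph has chromatic number $\chi$.*

*(a) There is stationary Gaussian dephasing of strength at most $\gamma$ under which the lifetime is at most $(2\chi)^{K_p/\gamma}$.*

*(b) There is Markovian dephasing of strength at most $\gamma$ under which the lifetime is at most $\exp\bigl(K_p\gamma^{-1}\ln^3(2\chi)\bigr)$.*

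*Both bounds hold even if the law of the noise is known exactly.*

A graph of degree $\Delta$ has $\chi\le\Delta+1$. So (b) rules out a threshold, uniform over $C$, for any architecture of bounded degree, including the square lattice.

For the complete graph, combine (a) with Theorem IV.1 for $W=1$. For small fixed $p>0$, $\gamma\le\gamma_0$ and large $N$, the worst-case lifetime is $N^{\Theta(1/\gamma)}$. Equivalently, storing one qubit for a long time $T$ takes $T^{\Theta(\gamma)}$ qubits. The noise in (a) has high-frequency spectral lines. Part (b) shows that polylogarithmic overhead is impossible even for white noise.

### A. Frozen Cycles

Fix a small $\eta>0$, to be chosen in terms of $p$. Given $\boldsymbol\theta$, we call a cycle *frozen* if

$$
\sup_{0\le t\le1}\Bigl|\int_0^te^{i\Phi(s)}ds\Bigr|\le6\eta\tag{VI.1}
$$

for every phase $\Phi=2\vartheta_j$, and for $\Phi=2(\vartheta_j\pm\vartheta_k)$ on every edge $\{j,k\}$.

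**Lemma VI.2.** *In a frozen cycle, every gate (II.3) is within $K\eta$ of a diagonal unitary, whatever the control.*

*Proof.* We use a standard averaging argument [19]. Write $G^\dagger HG=H_{\rm d}(t)+\dot A(t)$, where $H_{\rm d}$ is the diagonal part of $H$ and $A(0)=0$. Each nonzero entry of $\dot A$ has the form $h(t)e^{\pm i\Phi(t)}$, where $h$ is an entry of $H$. Integration by parts and (VI.1) bound each entry of $A(t)$ by $12\pi\eta$. So $\|A(t)\|\le36\pi\eta$.

Let $U_{\rm d}(t)$ and $\widetilde U(t)$ be the propagators of $H_{\rm d}$ and $G^\dagger HG$. Then

$$
U_{\rm d}(1)^\dagger\widetilde U(1)-I=-i\int_0^1U_{\rm d}^\dagger\dot A\,\widetilde U\,dt.
$$

A second integration by parts bounds this by $(1+2\pi)\sup_t\|A(t)\|$. Finally, $G(1)U_{\rm d}(1)$ is diagonal. $\square$

### B. A Frozen Device Loses Its Qubit

**Lemma VI.3.** *There are $\eta\in(0,1/30]$ and an integer $L$, depending only on $p$, with the following property. Fix $\boldsymbol\theta$, and suppose that some cycle of a memory is followed by $L$ frozen cycles. Then, conditioned on $\boldsymbol\theta$, the entanglement fidelity is at most $3/4$.*

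*Proof.* We use a no-cloning argument, in the spirit of [20]. Set $L=\lceil p^{-1}\ln(2/p)\rceil$ and $\sqrt\kappa=p/(2L)$. Number the cycles in question $0,1,\dots,L$.

Consider a gate $U$ in a frozen cycle, and its diagonal approximation $U'$. Let $J$ and $J'$ be the normalized Choi matrices of these unitaries followed by the depolarizing noise. Then $J\succeq p^2I/16$ and $\|J-J'\|\le K\eta$. For small enough $\eta$,

$$
J-(1-\kappa)J'=\kappa J+(1-\kappa)(J-J')\succeq0.
$$

So the noisy gate is a mixture of the noisy diagonal gate, with weight $1-\kappa$, and some other channel. The same holds with $\sqrt\kappa$ in place of $\kappa$.

We realize these mixtures with independent coins attached to qubits, so that the coins do not depend on the controller's choices. In each of cycles $1,\dots,L$, each qubit has a *release* coin with bias $\sqrt\kappa$. In each of cycles $0,\dots,L$, it has a *depolarizing* coin with bias $p$. If all the qubits of a gate are released, we apply the other channel. Otherwise we apply $U'$ and depolarize according to the coins.

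Consider the evolution that starts just before the depolarizing step of cycle 0. The coins give each qubit one of three types:

- *Erased*, if it is depolarized in cycle 0.
- *Dephased*, if it is not erased, is never released, and is depolarized in one of cycles $1,\dots,L$.
- *Kept*, otherwise.

The types of different qubits are independent, and

$$
\Pr[\text{kept}]\le L\sqrt\kappa+(1-p)^L\le p=\Pr[\text{erased}].\tag{VI.2}
$$

Fix the coins. An erased qubit can be replaced by $I/2$ at the start without changing the evolution. Similarly, a dephased qubit can be completely dephased at the start. This is because every step of cycles $0,\dots,L$, including measurement and feedback, commutes with dephasing that qubit, and its depolarizing step absorbs the dephasing.

By (VI.2), we can couple two copies of the coins, independently for each qubit, so that the two types of a qubit are always (kept, erased), (erased, kept), (erased, erased) or (dephased, dephased).

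Now split the device into two. Send each kept qubit to the copy that keeps it. Measure each dephased qubit, and give both copies the resulting basis state. Supply $I/2$ for erased qubits, and duplicate the classical memory. Then run both copies to the end, and decode.

This gives a channel with two output qubits, each of whose marginals is the memory channel. Let $P_1$ and $P_2$ project onto a Bell state of a reference qubit with the first and second output, respectively. Twice the entanglement fidelity is at most $\|P_1+P_2\|=3/2$. $\square$

### C. Completing the Proof

Divide time into blocks of $L+1$ cycles, and call a block *fatal* if its last $L$ cycles are frozen. In Appendix A we construct noise for which the blocks are independently fatal, each with the same probability $\varpi$, where

$$
\varpi\ge(2\chi)^{-K_p/\gamma}\ \text{ in case (a)},\qquad\varpi\ge e^{-K_p\gamma^{-1}\ln^3(2\chi)}\ \text{ in case (b)}.\tag{VI.3}
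$$

After $\lceil2/\varpi\rceil$ blocks, the probability that none was fatal is at most $e^{-2}$. By Lemma VI.3, the fidelity is then at most $\frac34+\frac14e^{-2}<0.9$. This proves Theorem VI.1. $\square$

## VII. Generalizations

We now allow classical Markovian noise along all three axes, so that correlated relaxation and dephasing occur together. Let $\mathbf B(t)$ be a standard multidimensional Brownian motion. Qubit $j$ sees the Hamiltonian $\boldsymbol\sigma\cdot A_j\dot{\mathbf B}(t)$, where $A_j$ is any real matrix with three rows and $\|A_j\|_F^2\le\gamma$. Its free propagator within a cycle obeys the Itô equation

$$
dU_j=-i(\boldsymbol\sigma\cdot A_j\,d\mathbf B)\,U_j-\tfrac12\|A_j\|_F^2\,U_j\,dt,\tag{VII.1}
$$

and (II.3) holds with $G=\bigotimes_jU_j$.

**Theorem VII.1.** *Suppose that the $A_j$ are known. Suppose also that step 3 of a cycle can prepare a singlet on any two qubits, and measure any two qubits as singlet or triplet, with faults of strength $p$. Then Theorem IV.1 holds for this noise, with different universal constants, and with (IV.1) replaced by $N\ge W^2\Lambda^K+(WD/\epsilon)^{K\gamma}$.*

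*Proof.* We establish the analogues of (III.4), (IV.2) and (IV.3).

Apply Lemma III.1 to the $A_j$, viewed as vectors, with $d=\frac12\ln N$. We use only the largest cell $S$, which has at least $Ne^{-d}=\sqrt N$ qubits. Let $\bar A$ be its mean. Applying the covariance bound to each of the three rows gives, for unit $\mathbf x$,

$$
\frac1{|S|}\sum_{j\in S}|(A_j-\bar A)\mathbf x|^2\le9\gamma/d.\tag{VII.2}
$$

*Large deviations.* Let $\bar U$ solve (VII.1) with $\bar A$ in place of $A_j$. Put $V_j=\bar U^\dagger U_j\in SU(2)$ and $f_j=1-\frac12\operatorname{Tr}V_j=\frac12\|V_j-I\|^2$. Itô's product rule gives

$$
df_j=\mathbf y_j\cdot(A_j-\bar A)\,d\mathbf B+b_j\,dt.
$$

Here $\mathbf y_j=\frac i2\operatorname{Tr}(\boldsymbol\sigma U_j\bar U^\dagger)$ is real with $|\mathbf y_j|\le1$, and $|b_j|\le\frac12(\|A_j\|_F+\|\bar A\|_F)^2\le2\gamma$.

By Cauchy–Schwarz and (VII.2), the martingale part of $\bar f=|S|^{-1}\sum_jf_j$ has quadratic variation at most $9\gamma/d$ over the cycle. For $\gamma\le\delta/8$, the exponential martingale inequality gives

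$$
\Pr\bigl[\sup\nolimits_t\bar f(t)>\delta/2\bigr]\le e^{-\delta^2d/(288\gamma)}=N^{-\delta^2/(576\gamma)}.
$$

Outside this event, the numbers $x_{j,m}=f_j(1)+\int_0^1f_j\,dt$ have average at most $\delta$. This replaces (III.4).

*Gates.* We use only exchange Hamiltonians, which commute with $\bar U\otimes\bar U$. Then $G^\dagger HG=(V_j\otimes V_k)^\dagger H(V_j\otimes V_k)$. So (IV.2) holds with $\|V_j-I\|$ in place of $|\phi_a|$, and with $G_c$ equal to $\bar U(1)$ on each qubit. Singlet preparation and measurement are also invariant under collective rotations. We can therefore remove $G_c$ by passing to a rotating frame, which leaves all error norms unchanged.

*Moving the data.* Encode each wire in the spin-zero subspace of four qubits. Preparation uses two singlets, and measurement is one singlet–triplet measurement. Exchange interactions generate all encoded one- and two-qubit gates [21], so each gate in our finite set takes a constant number of cycles.

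In each round, assign eight random qubits from the current bank to each wire. Prepare an encoded Bell pair on them, and teleport the wire. The output block interacts only with the other fresh block, and does so before the data are touched. So without noise, it lies in the code space for every input. This defines an isometry $R$ for which $RE|\psi\rangle$ is $|\psi\rangle$ tensored with a fixed state, replacing (IV.3).

Sections IV C and IV D now apply, with a slot called bad if any of its eight qubits is bad. Only the constants change. $\square$

## VIII. Outlook

We have shown that, for classical stationary Gaussian dephasing, a coarse measurement of the correlations and all-to-all gates can replace any assumption that the correlations decay. With bounded controls, the cost is a polynomial overhead whose exponent is proportional to the noise strength, and both this cost and some unbounded connectivity are necessary in the worst case.

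Several questions remain. For Markovian noise on the complete graph, the logarithm of the worst-case lifetime lies between order $\log N$ and order $\log^3N$, and we have not closed this gap. For non-Markovian noise, Theorem IV.1 takes the estimate of $C$ as given. It would be useful to obtain that estimate, robustly against SPAM errors, from multiqubit noise spectroscopy [22].

Finally, our arguments do not cover complex $C$, which describes a quantum bath that also mediates interactions between qubits. We do not know which single-qubit condition, if any, suffices for a threshold in that case.

## Appendix A: Noise That Freezes Every Gate

Here we prove (VI.3). We use two standard facts about Brownian motion [23]. First, for a symmetric set $\mathcal A$ of paths and a shift $h$ with $h(0)=0$,

$$
\Pr[B-h\in\mathcal A]\ge e^{-\frac12\int\dot h^2}\Pr[B\in\mathcal A].\tag{A.1}
$$

Second, $\Pr[\sup_{[0,1]}|B|\le a]\ge\frac12e^{-\pi^2/(8a^2)}$.

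### 1. Labeling the Qubits

Set $q=\lceil2e/\eta\rceil$ and $d=\lceil\eta^{-1}\log_2(2\chi)\rceil$. A random word in $\{1,\dots,q\}^d$ agrees with a fixed word in at least $l=\lceil\eta d\rceil$ positions with probability at most

$$
\binom dlq^{-l}\le\Bigl(\frac{ed}{lq}\Bigr)^l\le2^{-l}\le\frac1{2\chi}.
$$

We can therefore greedily choose $\chi$ words, any two of which agree in fewer than $\eta d$ positions. Color the graph properly with these words, and let $(b_{j1},\dots,b_{jd})$ be the word of qubit $j$.

Each phase $\Phi$ in (VI.1) corresponds to an integer vector $\mathbf g$, equal to $\mathbf b_j$ or $\mathbf b_j\pm\mathbf b_k$. In every case, $\mathbf g$ has fewer than $\eta d$ zero entries.

### 2. Markovian Noise

Take independent standard Brownian motions $B_1,\dots,B_d$, and define

$$
\theta_j(t)=\frac1q\sqrt{\frac\gamma d}\,\sum_{l=1}^db_{jl}B_l(t).
$$

This noise has strength at most $\gamma$.

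Divide a cycle into $d$ equal intervals. Let $h_l$ rise linearly by $\pi q\sqrt{d/\gamma}$ during interval $l$, and be constant elsewhere. If each $B_l$ followed $h_l$ exactly, then $\Phi$ would advance linearly by $2\pi g_l$ during interval $l$. The integral of $e^{i\Phi}$ would vanish on each complete interval with $g_l\ne0$. The left side of (VI.1) would then be at most $\eta+1/d\le2\eta$.

Now suppose instead that the increment of each $B_l$ stays within $\eta/\sqrt{\gamma d}$ of $h_l$ throughout the cycle. Then each $\vartheta_j$ changes by at most $\eta$, and each $\Phi$ by at most $4\eta$. So the cycle is frozen. By the two facts above, this has probability at least

$$
\Bigl[\tfrac12\exp\Bigl(-\frac{\pi^2q^2d^2}{2\gamma}-\frac{\pi^2\gamma d}{8\eta^2}\Bigr)\Bigr]^d\ge e^{-K_pd^3/\gamma}.
$$

Different cycles are independent, and $L$ depends only on $p$. This proves case (b) of (VI.3).

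### 3. Stationary Noise

With temporal correlations, we can use rapid modulation to suppress the gates, as in coherent destruction of tunneling [24]. Let $B_1,\dots,B_d$ now be independent complex Brownian motions, with standard real and imaginary parts. Fix rationally independent numbers $\nu_1,\dots,\nu_d$ and a large $\Omega$. Define

$$
\zeta_l(t)=B_l(t)-B_l(t-1),\qquad X_l(t)=\operatorname{Re}\bigl[\zeta_l(t)e^{i\Omega\nu_lt}\bigr],
$$

$$
\theta_j(t)=\frac1q\sqrt{\frac\gamma{8d}}\,\sum_{l=1}^db_{jl}\bigl(X_l(t)-X_l(0)\bigr).
$$

The process $X_l$ is stationary, with covariance $(1-|t-s|)_+\cos(\Omega\nu_l(t-s))$. So $\mathbb E\theta_j(t)^2\le\gamma/2$, and the strength is at most $\gamma$.

Whether a block is fatal depends only on the Brownian increments inside that block. So the blocks are independent, and by stationarity they are fatal with the same probability. We consider the first block, $[0,L+1]$.

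Set $\xi=4q\sqrt{\ln(1/\eta)/\gamma}$. Let $\mathcal E$ be the event that $|\zeta_l(t)|\ge\xi$ for all $l$ and all $t\in[1,L+1]$. This event does not depend on $\Omega$. It occurs whenever each $\operatorname{Re}(B_l(t)-B_l(0))$ stays within 1 of $(\xi+2)t$ on the block. By (A.1), $\Pr[\mathcal E]\ge e^{-K_pd/\gamma}$.

Fix a sample path in $\mathcal E$. Within any of the last $L$ cycles, up to an additive constant,

$$
\Phi(s)=\frac1q\sqrt{\frac\gamma{2d}}\,\sum_lg_l\operatorname{Re}\bigl[\zeta_l(s)e^{i\Omega\nu_ls}\bigr].
$$

As $\Omega\to\infty$, the angles $\Omega\nu_ls$ inside an integral of $e^{i\Phi}$ may be replaced by independent uniform angles, uniformly in the endpoints. To justify this, approximate the continuous integrand uniformly by a trigonometric polynomial in the angles, with smooth coefficients in $s$. Each nonconstant term has a nonzero frequency proportional to $\Omega$, so its integral tends to zero.

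The average over the angles is a product of Bessel functions $\prod_lJ_0(\alpha_l)$, where $\alpha_l=q^{-1}\sqrt{\gamma/(2d)}\,g_l|\zeta_l(s)|$. We have $|J_0(\alpha)|\le\exp(-\frac14\min(\alpha^2,1))$, and at least $d/2$ of the $g_l$ are nonzero integers. Hence

$$
\prod_l|J_0(\alpha_l)|\le\exp\Bigl(-\min\Bigl\{\frac{\gamma\xi^2}{16q^2},\frac d8\Bigr\}\Bigr)\le\eta,
$$

where we used $d\ge1/\eta\ge8\ln(1/\eta)$.

There are finitely many phases and cycles. So, for every path in $\mathcal E$, the block is fatal for all sufficiently large $\Omega$. By dominated convergence, there is a fixed $\Omega$ for which $\varpi\ge\frac12\Pr[\mathcal E]\ge(2\chi)^{-K_p/\gamma}$. This proves case (a) of (VI.3). $\square$

## References

[1] A. Seif, M. Hafezi and Y.-K. Liu, *Compressed sensing measurement of long-range correlated noise*, arXiv:2105.12589 (2021).

[2] D. Aharonov and M. Ben-Or, SIAM J. Comput. **38**, 1207 (2008).

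[3] B. M. Terhal and G. Burkard, Phys. Rev. A **71**, 012336 (2005).

[4] P. Aliferis, D. Gottesman and J. Preskill, Quantum Inf. Comput. **6**, 97 (2006).

[5] D. Aharonov, A. Kitaev and J. Preskill, Phys. Rev. Lett. **96**, 050504 (2006).

[6] H. K. Ng and J. Preskill, Phys. Rev. A **79**, 032318 (2009), arXiv:0810.4953.

[7] R. Klesse and S. Frank, Phys. Rev. Lett. **95**, 230503 (2005), arXiv:quant-ph/0505153.

[8] B. D. Clader, C. J. Trout, J. P. Barnes, K. Schultz, G. Quiroz and P. Titum, Phys. Rev. A **103**, 052428 (2021), arXiv:2101.11631.

[9] A. Sriram, N. O'Dea, Y. Li, T. Rakovszky and V. Khemani, arXiv:2409.03325 (2024).

[10] L.-M. Duan and G.-C. Guo, Phys. Rev. Lett. **79**, 1953 (1997).

[11] D. A. Lidar, D. Bacon and K. B. Whaley, Phys. Rev. Lett. **82**, 4556 (1999).

[12] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[13] R. Eldan, arXiv:1811.11530 (2018).

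[14] M. Boedihardjo, T. Strohmer and R. Vershynin, arXiv:2301.02705 (2023).

[15] R. J. Lipton, *A new approach to information theory*, in Proceedings of STACS (1994).

[16] P. Aliferis and B. M. Terhal, Quantum Inf. Comput. **7**, 139 (2007).

[17] D. Kretschmann, D. Schlingemann and R. F. Werner, IEEE Trans. Inf. Theory **54**, 1708 (2008).

[18] P. Szańkowski, M. Trippenbach and Ł. Cywiński, Phys. Rev. A **94**, 012109 (2016).

[19] D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa, Quantum **6**, 737 (2022).

[20] C. H. Bennett, D. P. DiVincenzo and J. A. Smolin, Phys. Rev. Lett. **78**, 3217 (1997).

[21] D. Bacon, J. Kempe, D. A. Lidar and K. B. Whaley, Phys. Rev. Lett. **85**, 1758 (2000).

[22] G. A. Paz-Silva, L. M. Norris and L. Viola, Phys. Rev. A **95**, 022121 (2017).

[23] W. V. Li and Q.-M. Shao, *Gaussian processes: inequalities, small ball probabilities and applications*, Handbook of Statistics **19**, 533 (2001).

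[24] F. Grossmann, T. Dittrich, P. Jung and P. Hänggi, Phys. Rev. Lett. **67**, 516 (1991).
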